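# Reduction Barriers for Persistence Diagrams of Networks: RookLock and ChainLock

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent homology is expensive on large networks. A standard remedy is to delete, step by step, parts of the graph that do not affect the persistence diagrams. CoralTDA deletes vertices of low degree, and PrunIT deletes dominated vertices. We ask how far this approach can go when any deletion rule is allowed and a step may delete many vertices at once.

We construct graphs on $n$ vertices with contractible clique complex in which every proper induced subgraph with more than $23\sqrt n$ vertices has nonzero first homology. On these graphs, whatever the filtering function, an exact vertex reduction cannot begin unless its first step deletes almost every vertex. The order $\sqrt n$ is optimal. A second construction covers edge deletions, with a gap from $m$ edges to $O(\sqrt m\log m)$, which is optimal up to the logarithm.

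Finally, we show that it is NP-hard to distinguish filtered graphs that can be reduced to $n^\varepsilon$ vertices from those in which no nonempty set of vertices can be deleted.

## 1 Introduction

Persistent homology summarizes a network by recording when holes appear and disappear along a filtration of its clique complex. The number of cliques drives the cost, so it pays to shrink the graph first.

Akcora, Kantarcioglu, Gel and Coskunuzer [1] gave two exact ways to do so. CoralTDA computes the $k^{th}$ persistence diagram on the $(k+1)$-core. PrunIT repeatedly deletes a dominated vertex that enters the filtration no earlier than a vertex dominating it. On real networks, they report vertex reductions of up to 95%.

Both algorithms move through a sequence of subgraphs that all have the correct diagram. The natural improvements are to use a stronger test for deleting a vertex, to delete whole groups of vertices, or to delete edges as well. In this paper, we determine the worst-case limits of such improvements with two constructions: *RookLock* and *ChainLock*.

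**RookLock Graphs:** These graphs have the homotopy type of a point, yet every vertex set $S$ satisfies
$$\beta_1(G[S])\ \ge\ \tfrac1{35}\min\{\,|S|-23\sqrt n,\ n-|S|\,\}$$
(Theorem 3). Hence, for large $n$, deleting any nonempty set of at most 99% of the vertices changes the first persistence diagram, for every filtering function. In the other direction, every connected graph has an induced subgraph on at least $\sqrt n$ vertices that reduces to a point by deletion of dominated vertices (Theorem 5).

**ChainLock Graphs:** These graphs are also contractible, and they have $\Omega(n^2)$ edges. Every proper subgraph with zero first homology, induced or not, has only $O(n\log n)$ edges (Theorem 7).

**Our contributions are the following:**

- We determine, up to a constant factor, the largest possible gap between a contractible graph and its proper induced subgraphs with the same homology.
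- We show that crossing this gap gradually creates $\Omega(n)$ spurious features of infinite persistence.
- We determine the corresponding gap for edge deletions up to a logarithmic factor.
- We show, in every positive dimension, that finding any proper vertex reduction is NP-hard, even when a very small reduced graph exists (Theorem 9).

## 2 Related Work

Besides [1], exact reductions by deletion include strong collapses [5] and edge collapses [4, 12]. Recently, Pritam [16] replaced domination by the weaker requirement that the filtered link be acyclic. He also treated approximate deletions and simultaneous deletions of non-interacting vertices or edges. Our bounds do not depend on the test that certifies a deletion.

It is classical that deletions can get stuck on a contractible complex, as on the dunce hat [18]. See [6] for flag complexes and [14] for collapses of a simplex that get stuck. The smallest acyclic graphs that cannot be reduced to a point by recursively certified vertex deletions have 11 vertices [7]. Espinoza et al. [9] found a contractible graph on 14 vertices in which no vertex and no edge has an acyclic link. These results concern one deletion at a time. We know of no earlier family of contractible graphs whose proper acyclic induced subgraphs all have $o(n)$ vertices.

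Our extremal question is related to the induced tree problem of Erdős, Saks and Sós [8]. Matoušek and Šámal [15] gave connected bipartite graphs whose induced trees have $O(\sqrt n)$ vertices. Those graphs have many independent cycles, whereas ours must be contractible. Fox, Loh and Sudakov [10] proved the matching lower bound for triangle-free graphs. Theorem 5 is their argument with cones in place of stars.

Related hardness results concern homological simplification [2] and Morse matchings [3].

## 3 Persistent Homology

Let $G=(V,E)$ be a finite simple graph, $\widehat G$ its clique complex, and $G[S]$ the subgraph induced by $S\subset V$. Homology is taken over an arbitrary fixed field, and $\beta_k(G)=\dim H_k(\widehat G)$. We call $G$ *contractible* or *collapsible* if $\widehat G$ is.

A filtering function $f:V\to\mathbb R$ filters $\widehat G$ by the clique complexes of its sublevel sets. The persistence diagram $PD_k(G,f)$ is the multiset of birth and death times $(b,d)$ in dimension $k$, with $b<d\le\infty$. As in [1], subgraphs keep the original values of $f$.

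**Definition 1.** A subgraph $H$ of $G$ is a *$k$-reduction* of $(G,f)$ if $PD_k(H,f)=PD_k(G,f)$. It is a *full reduction* if this holds for all $k\ge0$.

Exactly $\beta_k(G)$ points of $PD_k(G,f)$ have $d=\infty$. Hence, if $G$ is contractible and $\beta_1(H)>0$, then $PD_1(H,f)$ is at infinite bottleneck distance from $PD_1(G,f)$ for every $f$. On the other hand, when $G$ is contractible and $f$ is constant, a single vertex is a full reduction.

A vertex $u$ is *dominated* by $v\neq u$ if their closed neighborhoods satisfy $N[u]\subset N[v]$. In this case $\widehat G$ collapses to $\widehat{G-u}$ [6]. A graph is *dismantlable* if such deletions reduce it to one vertex. We also use the following standard fact, whose first case is an edge collapse [4].

**Lemma 2.** *Let $u,v$ be nonadjacent vertices of a graph $H$ whose common neighbors form a clique $Q$. If $Q\ne\emptyset$, then $\widehat{H+uv}$ collapses to $\widehat H$. If $Q=\emptyset$, then $\widehat{H+uv}$ is $\widehat H$ with one 1-cell attached.*

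*Proof:* The new simplices are $\{u,v\}\cup\tau$ for $\tau\subset Q$. If $Q\neq\emptyset$, then $uv$ is a proper face of exactly one maximal simplex, namely $\{u,v\}\cup Q$. If $Q=\emptyset$, then $uv$ is the only new simplex. $\square$

## 4 RookLock and Vertex Reductions

The *rook graph* has the cells of a $q\times q$ board as its vertices, and each row and column is a clique. Any $2q$ cells contain a hole, but the full board has $(q-1)^2$ independent holes as well. Our main idea is to fill these holes using only $O(q)$ extra vertices, in such a way that a large subgraph with no holes must contain every vertex.

### 4.1 The Construction

Let $q\geq 320$ and $[q]=\{1,\dots,q\}$. Fix permutations $\pi_1,\pi_2$ of $[q]$ such that
$$|\pi_1(U)\setminus U|+|\pi_2(U)\setminus U|\ \ge\ \frac{|U|\,(q-|U|)}{4q}\qquad\text{for all }U\subset[q].\tag{1}$$
They exist for all large $q$ by Friedman's theorem [11] (see Appendix A.1).

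The RookLock graph has the following $n=q^2+19q+2$ vertices, where $i,j\in[q]$:

- the set $X$ of *cells* $x_{ij}$;
- the set $A$ of vertices $a_i^s$, with *level* $0\le s\le 9$;
- the set $B$ of vertices $b_j^t$, with *level* $0\le t\le 8$;
- two *hubs* $z_A$ and $z_B$.

Define the rows and columns by
$$R_i=\{x_{i1},\dots,x_{iq}\}\cup\{a_i^0,\ a^2_{\pi_1^{-1}(i)},\ a^4_{\pi_2^{-1}(i)}\},$$
$$C_j=\{x_{1j},\dots,x_{qj}\}\cup\{b_j^0,\ b^6_{\pi_1^{-1}(j)},\ b^8_{\pi_2^{-1}(j)}\}.$$
For all $i,j\in[q]$, the edges are as follows.

1. *Paths:* $a_i^0a_i^1\cdots a_i^9$ and $b_j^0b_j^1\cdots b_j^8$.
2. *Hub edges:* $z_A$ is joined to $z_B$ and to all of $A$. The hub $z_B$ is joined to all of $B$ and to each $a_i^9$.
3. *Cliques:* each $R_i$ and each $C_j$ is a clique.
4. *Staircase edges:* $a_i^tb_j^t$ and $a_i^{t+1}b_j^t$ for $0\le t\le8$.
5. *Return edges:* $a_i^2b_j^6$ and $a_i^4b_j^8$.

### 4.2 The Vertex Gap

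**Theorem 3.** *The RookLock graph $G$ is collapsible, and every $S\subset V$ satisfies*
$$\beta_1(G[S])\ \ge\ \tfrac1{35}\min\{\,|S|-23\sqrt n,\ n-|S|\,\}.$$

*Outline of the proof:* We build $G$ from a dismantlable graph by inserting edges as in the first case of Lemma 2. Inside $G[S]$, an insertion falls into the second case when $S$ misses the common neighbors. To avoid this, a set containing $x_{ij}$ must contain the $i^{th}$ path of $A$ and the $j^{th}$ path of $B$. The return edges then require the cells $x_{\pi_l(i)\pi_l(j)}$ for $l=1,2$. By (1), many of these requirements fail unless $S$ is very small or nearly everything. The full proof is in Appendix A.1.

**Corollary 4.** *Let $f$ be any filtering function on the RookLock graph $G$.*

1. *A proper induced subgraph whose first diagram is at finite bottleneck distance from $PD_1(G,f)$ has at most $23\sqrt n$ vertices.*
2. *Suppose that $G$ is reduced to at most $n/3$ vertices by deleting at most $n/3$ vertices at a time. Then the first diagram of some intermediate graph has at least $(n/3-23\sqrt n)/35$ points of infinite persistence, while $PD_1(G,f)$ has none.*
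3. *If $f$ is injective, then $PD_1(G,f)$ has at least $(\lfloor n/2\rfloor-23\sqrt n)/35$ points.*

*Proof:* Apply Theorem 3, respectively, to the subgraph, to the first intermediate graph with at most $2n/3$ vertices, and to the sublevel set with $\lfloor n/2\rfloor$ vertices. $\square$

Next, we show that the gap cannot be widened by more than a constant factor.

**Theorem 5.** *Every connected graph on $n$ vertices has a dismantlable induced subgraph with at least $1+\sqrt{n-1}$ vertices.*

*Outline of the proof:* A vertex of degree at least $\sqrt{n-1}$ gives a large enough cone. Otherwise, following [10], we attach recursively constructed pieces to a smaller cone, each at a single vertex. The full proof is in Appendix A.2.

Dismantling this subgraph gives contractible induced subgraphs of every smaller order. So every contractible graph with $n\ge2$ vertices has a proper contractible induced subgraph on $\lfloor\sqrt n\rfloor$ vertices.

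**Remark 6.** [Vertex Deletion vs. Edge Collapse] The RookLock graph has minimum degree at least $q$ and, by Theorem 3, no dominated vertex. Thus PrunIT deletes nothing, and neither does CoralTDA for $k<q$. However, for constant $f$, reversing the insertions in the proof is a sequence of edge collapses, after which PrunIT reaches a single vertex. Edge collapses can therefore succeed where every gradual vertex reduction fails.

## 5 ChainLock and Edge Reductions

Remark 6 suggests that edge deletions might always avoid such gaps. We now show that they do not. As in the dunce hat [18], we attach disks along walks that double back on themselves.

Let $h\ge1$ and $q=2^h$. The *chain* has vertices $v_0,\dots,v_q$ and $u_t^0,u_t^1$ for $t\in[q]$. Both $u_t^0$ and $u_t^1$ are joined to $v_{t-1}$ and $v_t$. We call the resulting 4-cycle the $t^{th}$ *diamond*. Each word $c\in\{0,1\}^q$ gives an induced path
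$$P(c)=v_0\,u_1^{c_1}\,v_1\cdots u_q^{c_q}\,v_q.$$

Let $c^1,\dots,c^q$ be the $2^h$ words obtained by repeating an $h$-letter word periodically. Any $h$ consecutive letters, at known positions, determine such a word. For each $r\in[q]$, we add a *gadget* with nine new vertices.

1. Take an 8-cycle $y_1p_1y_2p_2y_3p_3y_4p_4$ and a center joined to all eight of its vertices.
2. Assign to $y_1$ the word $c^r$, and to $y_2$ the word $c^r$ with its $r^{th}$ letter flipped. Assign the complement of $c^r$ to both $y_3$ and $y_4$.
3. Join each $y_i$ to every vertex on the path of its word. We call these edges *spokes*.
4. Join $p_1,p_3$ to $v_q$, and join $p_2,p_4$ to $v_0$.

The resulting ChainLock graph has $n=12q+1$ vertices and $m=8q^2+28q\ge n^2/18$ edges.

**Theorem 7.** *The ChainLock graph $G$ is contractible. Every proper subgraph $H$ of $G$ with $\beta_1(H)=0$ has at most $10\,n\log_2 n$ edges.*

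*Outline of the proof:* Each gadget is a disk that fills one diamond, but its boundary passes through all of them. So if $H$ contains one diamond, it contains everything. Otherwise, $H$ retains at most one side of each diamond, and these sides spell a word. Few of the assigned words can agree with it on a long interval, so $H$ can retain only few spokes. The full proof is in Appendix A.3.

**Remark 8.** [Size of the Edge Gap] For every $f$, a proper 1-reduction of the ChainLock graph has $O(\sqrt m\log m)$ edges. Conversely, every contractible graph with $m\geq2$ edges has a proper contractible subgraph with at least $\sqrt{2m}-1$ edges. Indeed, we can take a spanning tree, or delete a leaf if the graph is a tree.

## 6 Computational Hardness

An algorithm could try to cross these gaps in a single step. The next result shows that this cannot be done efficiently in general.

**Theorem 9.** *Fix $k\ge1$ and $\varepsilon>0$. Given a graph $G$ on $n$ vertices and an injective filtering function $f$, it is NP-hard to distinguish between the following cases.*

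- *Some induced subgraph with at most $n^\varepsilon$ vertices is a proper full reduction of $(G,f)$.*
- *No proper induced subgraph is a $k$-reduction of $(G,f)$.*

*Outline of the proof:* The number of loops born at a late vertex counts the components of its neighborhood. Preserving the diagram therefore forces chosen vertex sets to stay connected. These conditions encode positive 1-in-3 SAT. The full proof is in Appendix A.4.

## 7 Conclusion

We have shown that stronger deletion rules cannot give stepwise exact reduction a worst-case guarantee. A graph may reduce to a point while every proper vertex reduction has only $O(\sqrt n)$ vertices, and this order is optimal. A similar gap holds for edges. These are worst-case statements and do not conflict with the gains observed in [1].

Two questions remain open. We do not know whether the logarithm in Theorem 7 is necessary. Also, Theorems 3 and 7 apply to reductions that preserve $PD_1$, and we have not determined the gap for contractible graphs when only one diagram $PD_k$ with $k\ge2$ must be preserved.

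## References

[1] C. G. Akcora, M. Kantarcioglu, Y. R. Gel, and B. Coskunuzer. Reduction algorithms for persistence diagrams of networks: CoralTDA and PrunIT. *NeurIPS*, 2022. arXiv:2211.13708.

[2] D. Attali, U. Bauer, O. Devillers, M. Glisse, and A. Lieutier. Homological reconstruction and simplification in $\mathbb R^3$. *Computational Geometry*, 48, 2015.

[3] U. Bauer and A. Rathod. Hardness of approximation for Morse matching. *SODA*, 2019.

[4] J.-D. Boissonnat and S. Pritam. Edge collapse and persistence of flag complexes. *SoCG*, 2020.

[5] J.-D. Boissonnat, S. Pritam, and D. Pareek. Strong collapse for persistence. arXiv:1809.10945.

[6] R. Boulet, E. Fieux, and B. Jouve. Simplicial simple-homotopy of flag complexes in terms of graphs. *European Journal of Combinatorics*, 31:161–176, 2010.

[7] A. Dochtermann, J. F. Espinoza, M. E. Frías-Armenta, and H. A. Hernández-Hernández. Minimal graphs for contractible and dismantlable properties. arXiv:2109.06729.

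[8] P. Erdős, M. Saks, and V. T. Sós. Maximum induced trees in graphs. *Journal of Combinatorial Theory, Series B*, 41:61–79, 1986.

[9] J. F. Espinoza, M. E. Frías-Armenta, R. G. Hernández-Amador, and H. A. Hernández-Hernández. Graph reductions and the topology of flag complexes. arXiv:2611.37649.

[10] J. Fox, P.-S. Loh, and B. Sudakov. Large induced trees in $K_r$-free graphs. *Journal of Combinatorial Theory, Series B*, 99, 2009. arXiv:0803.1637.

[11] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society*, 195, 2008.

[12] M. Glisse and S. Pritam. Swap, shift and trim to edge collapse a filtration. arXiv:2203.07022.

[13] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[14] D. Lofano and A. Newman. The worst way to collapse a simplex. arXiv:1905.07329.

[15] J. Matoušek and R. Šámal. Induced trees in triangle-free graphs. *Electronic Journal of Combinatorics*, 15:R41, 2008.

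[16] S. Pritam. Homological trimming and regularity of filtrations via local obstruction modules. arXiv:2609.28160.

[17] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[18] E. C. Zeeman. On the dunce hat. *Topology*, 2:341–358, 1964.

# Appendix

## A Proofs of the Theorems

### A.1 Proof of RookLock

We first justify (1). Let $P_1,P_2$ be the matrices of two independent uniformly random permutations of $[q]$, and let $M=P_1+P_1^T+P_2+P_2^T$. Friedman [11] proved that, for each fixed $\delta>0$, the second largest eigenvalue of $M$ is at most $2\sqrt3+\delta$ with probability tending to 1. So for large $q$ we can choose $\pi_1,\pi_2$ for which it is at most $7/2$. Then
$$2\sum_{l=1}^2|\pi_l(U)\setminus U|=\mathbf 1_U^T(4I-M)\mathbf 1_U\ge\frac12\cdot\frac{|U|(q-|U|)}{q},$$
which is (1).

**Theorem 3:** *The RookLock graph $G$ is collapsible, and $\beta_1(G[S])\ge\frac1{35}\min\{|S|-23\sqrt n,\ n-|S|\}$ for every $S\subset V$.*

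*Proof:* **Step 1: Building the graph.** Let $K$ be the spanning subgraph formed by the paths, the hub edges, the cliques $R_i$ and the cliques $C_j\cap B$. In $K$, the cell $x_{ij}$ is dominated by $a_i^0$. Once the cells are deleted, $z_A$ dominates every vertex of $A$, and $z_B$ dominates every vertex of $B$. Deleting these leaves the edge $z_Az_B$, so $K$ is dismantlable.

We insert the remaining edges one at a time, in four rounds. The *support* of an edge is the set of common neighbors of its ends at the moment of insertion. We show that every support is a nonempty clique. Within $A$, and within $B$, each level is an independent set, and the only edges between consecutive levels are path edges.

*Round 1.* Insert the staircase edges $a_i^sb_j^t$ in the order
$$(s,t)=(9,8),(8,8),(8,7),\dots,(1,0),(0,0).$$
No cell has a neighbor in $B$ yet, and neither does $z_A$. The hub $z_B$ is a common neighbor exactly when $s=9$.

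A common neighbor in $A$ must be $a_i^{s'}$ with $\{s,s'\}=\{t,t+1\}$. This vertex is already joined to $b_j^t$ exactly when $s=t$. A common neighbor in $B$ must be $b_j^{t'}$ with $\{t,t'\}=\{s-1,s\}$. This vertex exists and is already joined to $a_i^s$ exactly when $s=t+1\le8$. Thus, in the sequence
$$w(i,j)=(a_i^0,\ b_j^0,\ a_i^1,\ b_j^1,\ \dots,\ a_i^8,\ b_j^8,\ a_i^9,\ z_B),$$
each staircase edge joins two consecutive terms, and its support is the next term.

*Round 2.* Insert the edges $x_{ij}b_j^0$. The current neighbors of $x_{ij}$ form $R_i\setminus\{x_{ij}\}$. The neighbors of $b_j^0$ in $A$ have level 0 or 1, and its neighbors in $X$ lie in $C_j$. So the support is $\{a_i^0\}$.

*Round 3.* Order each $C_j$ with $b_j^0$ first, then its other two vertices in $B$, and then its cells. Process the cells in this order. Join each one to its predecessors other than $b_j^0$, again in order.

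When $x_{ij}v$ is inserted, the neighbors of $x_{ij}$ are the predecessors of $v$ and the vertices of $R_i\setminus\{x_{ij}\}$. The latter are not adjacent to $v$. Indeed, if $v=x_{i'j}$, its neighbors lie in $R_{i'}\cup C_j$. If $v\in B$, its current neighbors in $A$ have level at least 6, and its neighbors in $X$ lie in $C_j$. So the support is the set of predecessors of $v$, which is a clique containing $b_j^0$.

*Round 4.* Insert the return edges. The levels of the neighbors of their ends in $G$ are as follows.

| Vertex | Neighbor levels in $A$ | Neighbor levels in $B$ |
|---|---|---|
| $a_i^2$ | 0, 1, 3, 4 | 1, 2, 6 |
| $b_j^6$ | 2, 6, 7 | 0, 5, 7, 8 |
| $a_i^4$ | 0, 2, 3, 5 | 3, 4, 8 |
| $b_j^8$ | 4, 8, 9 | 0, 6, 7 |

So the ends of a return edge have no common neighbor in $A\cup B$. They also share no hub. Hence, for $l=1,2$, the support of $a_i^{2l}b_j^{2l+4}$ is $\{x_{\pi_l(i)\pi_l(j)}\}$.

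By Lemma 2, $\widehat G$ collapses to $\widehat K$, and hence to a point.

**Step 2: Broken edges.** Fix $S\subset V$ and put $\beta=\beta_1(G[S])$. Call an inserted edge *broken* if both of its ends lie in $S$ and its support is disjoint from $S$. Call a broken edge *anchored* if $z_B\in S$ and both ends lie in the component of $z_B$ in $K[S]$.

Build $G[S]$ from $K[S]$ by inserting edges in the same order. By Lemma 2, an unbroken edge preserves the homotopy type. A broken edge attaches a 1-cell, so it either raises $\beta_1$ by one or lowers $\beta_0$ by one. An anchored edge raises $\beta_1$. Therefore
$$\#\{\text{broken edges}\}\le\beta+\beta_0(K[S]),\tag2$$
$$\#\{\text{anchored edges}\}+\beta_1(K[S])\le\beta.\tag3$$

**Step 3: Cells require paths.** Let $I$ be the set of $i$ with $a_i^0,\dots,a_i^9\in S$. Let $J$ be the set of $j$ with $b_j^0,\dots,b_j^8,z_B\in S$. Put
$$F=I\times J,\qquad Y=\{(i,j): x_{ij}\in S\}.$$
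Thus $(i,j)\in F$ exactly when all terms of $w(i,j)$ lie in $S$.

Let $(i,j)\in Y\setminus F$, and suppose that $x_{ij}$ is not the first element of $S\cap C_j$. We assign to $(i,j)$ a broken edge, called its *witness*.

- If $b_j^0\notin S$, take the edge from $x_{ij}$ to the first element of $S\cap C_j$.
- If $b_j^0\in S$ and $a_i^0\notin S$, take $x_{ij}b_j^0$.
- If $a_i^0,b_j^0\in S$, find the first term of $w(i,j)$ outside $S$, and take the edge joining the two terms before it.

These edges are broken by Rounds 3, 2 and 1, respectively. Distinct pairs have distinct witnesses, and at most $q$ pairs in $Y\setminus F$ have no witness. By (2),
$$|Y|\le|F|+q+\beta+\beta_0(K[S]).$$

Each component of $K[S]$ contains a hub, contains a maximal piece of one of the $2q$ paths, or consists of all the cells of $S$ in one row. For a subset of a path on $p$ vertices, its size plus its number of pieces is at most $p+1$. Hence
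$$\beta_0(K[S])+|S\setminus X|\le 4+11q+10q+q.$$
Since $\sqrt n\ge q+1$, we obtain
$$|S|\le|F|+\beta+23q+4\le|F|+\beta+23\sqrt n.\tag4$$

**Step 4: Paths require further cells.** For $l=1,2$, let $\varphi_l(i,j)=(\pi_l(i),\pi_l(j))$. We claim that
$$|\varphi_l(F)\setminus(F\cap Y)|\le\beta.\tag5$$
Let $(i,j)\in F$ and $(i',j')=\varphi_l(i,j)$. The component of $z_B$ in $K[S]$ contains $S\cap B$ and the whole $i^{th}$ path of $A$. Since $a_i^{2l}\in R_{i'}$, it also contains $S\cap R_{i'}$.

If $(i',j')\notin Y$, the return edge $a_i^{2l}b_j^{2l+4}$ is broken and anchored.

Now let $(i',j')\in Y\setminus F$. As $b_j^{2l+4}\in S\cap C_{j'}$, the first element of $S\cap C_{j'}$ lies in $B$. So $(i',j')$ has a witness, and one end of it lies in $B$. The other end is either $x_{i'j'}$, or a vertex $a_{i'}^s$ with $a_{i'}^0,\dots,a_{i'}^s\in S$. In both cases the witness is anchored.

The anchored edges found for distinct pairs are distinct, so (3) gives (5).

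Two consequences follow. First, $|F|\le|Y|+\beta$. Second,
$$|\pi_l(I)\setminus I|\cdot|J|\le|\varphi_l(F)\setminus F|\le\beta.$$
Summing over $l$ and using (1) gives $|F|(q-|I|)\le8q\beta$. In the same way, $|F|(q-|J|)\le8q\beta$. With $\mu=2q-|I|-|J|$, we have
$$|F|\,\mu\le16q\beta,\qquad q^2-|F|\le q\mu.\tag6$$
The second inequality holds because $q^2-|F|=q(q-|I|)+|I|(q-|J|)$.

**Step 5: Conclusion.** Suppose that $|F|\le q^2/2$. By (6), $\mu\ge q/2$ and $|F|\le32\beta$. Then (4) gives $|S|-23\sqrt n\le33\beta$, as required.

Suppose now that $|F|>q^2/2$. Then $z_B\in S$, and (6) gives $q\mu\le32\beta$. The number of cells outside $S$ is
$$q^2-|Y|\le q^2-|F|+\beta\le33\beta.$$
The number of vertices of $A\cup B$ outside $S$ is at most $10\mu\le\beta$, since $q\geq320$. Only $z_A$ remains, so $n-|S|\le34\beta+1$. This proves the bound when $\beta\ge1$.

If $\beta=0$, then $S=V$ or $S=V\setminus\{z_A\}$, and we must exclude the latter. By (1), there are $i$ and $l$ with $i'=\pi_l(i)\ne i$. The cycle
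$$z_B,\ a_i^9,\dots,a_i^{2l},\ a_{i'}^0,\dots,a_{i'}^9,\ z_B$$
lies in $K-z_A$. Its edge $z_Ba_i^9$ lies in no triangle of $K-z_A$, so the cycle is not a boundary there. By (3), $S=V\setminus\{z_A\}$ would give $\beta\ge1$. The proof follows. $\square$

### A.2 Proof of Optimality

We use the following result of Fox, Loh and Sudakov.

**Lemma 10** ([10, Lemma 1])**.** *Consider a bipartite graph with sides $P$ and $Q$, in which every $i\in Q$ has at least one neighbor and a weight $w_i\ge0$. Then there are $P'\subset P$ and $Q'\subset Q$ such that every vertex of $Q'$ has exactly one neighbor in $P'$, and*
$$\sum_{i\in Q'}\sqrt{w_i}\ \ge\ \Big(\sum_{i\in Q}w_i\Big)^{1/2}.$$

**Theorem 5:** *Every connected graph on $n$ vertices has a dismantlable induced subgraph with at least $1+\sqrt{n-1}$ vertices.*

*Proof:* We show by induction on $n$ that the subgraph can be chosen to dismantle to any prescribed vertex $v$. Put $\nu=n-1$. If $\deg v\ge\sqrt\nu$, take $G[N[v]]$. This covers $n=1$.

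Otherwise, $G-N[v]$ is nonempty. Let $V_1,\dots,V_r$ be its components. Apply Lemma 10 with $P$ the set of neighbors of $v$, $Q=[r]$ and $w_i=|V_i|$, joining $u\in P$ to $i$ when $u$ has a neighbor in $V_i$. The resulting sets $P'$ and $Q'$ are nonempty.

For $i\in Q'$, let $u_i$ be its unique neighbor in $P'$. The graph $G[V_i\cup\{u_i\}]$ is connected. By induction, it has an induced subgraph that dismantles to $u_i$, with vertex set $W_i$ of size at least $1+\sqrt{|V_i|}$. Let
$$W=\{v\}\cup P'\cup\bigcup_{i\in Q'}W_i.$$
All neighbors in $W$ of a vertex of $W_i\setminus\{u_i\}$ lie in $W_i$. Hence each of these dismantlings can be carried out inside $G[W]$. They leave $\{v\}\cup P'$, where $v$ dominates every other vertex. Finally,
$$|W|\ge2+\sqrt{\nu-\deg v}\ge2+\sqrt{\nu-\sqrt\nu}\ge1+\sqrt\nu.\qquad\square$$

### A.3 Proof of ChainLock

**Theorem 7:** *The ChainLock graph $G$ is contractible. Every proper subgraph $H$ of $G$ with $\beta_1(H)=0$ has at most $10\,n\log_2n$ edges.*

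*Proof:* The chain is bipartite, and distinct gadgets are not adjacent. So each triangle belongs to one gadget. The triangles of a gadget are:

- eight triangles at its center;
- eight triangles formed by an edge of its 8-cycle with $v_0$ or $v_q$;
- the *spoke triangles*, formed by a vertex $y_i$ and an edge of its path.

There is no 4-clique, since the center has no neighbor in the chain, each $p_i$ has only one, and the $y_i$ are pairwise nonadjacent.

The triangles of gadget $r$ form a disk attached to the chain along its boundary. The boundary follows the paths of $y_1,y_2,y_3,y_4$, alternately forward and backward. The last two paths cancel, and the first two differ only in the $r^{th}$ diamond. So the attaching map is homotopic to a single traversal of that diamond. Homotopic attaching maps give homotopy equivalent spaces [13, Proposition 0.18]. Hence $\widehat G$ is homotopy equivalent to the chain with every diamond filled in, which is contractible.

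Let $D_r$ be the sum of the coherently oriented triangles of gadget $r$. Its boundary is the $r^{th}$ diamond, up to sign. Every edge outside the chain lies in exactly two triangles. Therefore every simplicial 2-chain whose boundary is supported on the diamonds is a linear combination of the $D_r$.

Let $\beta_1(H)=0$, and suppose that $H$ contains the $r^{th}$ diamond. This cycle bounds in $\widehat H$. The diamonds are linearly independent, so the only 2-chain it can bound is $\pm D_r$. Thus $H$ contains all triangles of gadget $r$. In particular, it contains the paths of $c^r$ and of its complement, and hence every diamond. Repeating the argument for each diamond gives $H=G$.

So a proper $H$ with $\beta_1(H)=0$ misses an edge of every diamond. Choose $s\in\{0,1\}^q$ such that, for each $t$, the side through $u_t^{1-s_t}$ is not contained in $H$. We may assume that $H$ is nonempty.

For each of the vertices $y=y_i$ that lie in $H$, consider its $H$-neighbors in the chain, together with the edges of $H$ between them. They form disjoint subpaths of the path of $y$, which we call *arcs*. An arc with $L$ vertices accounts for $L$ spokes and $L-1$ spoke triangles of $H$.

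Let $\rho$ be the total number of arcs, and let $e$ and $\tau$ be the numbers of edges and triangles of $H$. Since $\beta_1(H)=0$, the triangles span the cycle space, so $e-\tau\le n-1=12q$. At most $16q$ triangles are not spoke triangles, so $e-\tau\ge\rho-16q$. Hence $\rho\le28q$.

A *window* is a set of $h$ consecutive indices in $[q]$. There are at most $q$ windows. On a fixed window, at most $h+4$ of the $4q$ assigned words agree with $s$. Indeed, there is at most one for each of the types $y_1,y_3,y_4$. For type $y_2$, there are at most $h$ whose flipped letter lies in the window, and at most one other.

An arc of $y$ with $L$ vertices crosses at least $(L-3)/2$ consecutive diamonds completely. On these diamonds, the word of $y$ agrees with $s$. This gives at least $(L-1)/2-h$ windows of agreement, and different arcs of $y$ give different windows. Summing over all arcs,
$$\sum_{\text{arcs}}\Big(\frac{L-1}2-h\Big)\le q(h+4).$$
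Hence the number of spokes in $H$ is at most
$$2q(h+4)+28q(2h+1)=58qh+36q.$$
The graph $G$ has $24q$ other edges. So $e\le58qh+60q\le118qh\le10\,n\log_2n$. $\square$

### A.4 Proof of Hardness

**Theorem 9:** *For fixed $k\ge1$ and $\varepsilon>0$, and injective $f$, it is NP-hard to distinguish pairs $(G,f)$ having a proper induced full reduction with at most $n^\varepsilon$ vertices from those having no proper induced $k$-reduction.*

*Proof:* We reduce from positive 1-in-3 SAT, which is NP-complete [17]. The input is a set of variables and a family of three-element subsets. The question is whether some set of variables meets each triple exactly once.

First let $k=1$. Take the vertices $o,a,b,z_0,t$, one vertex for each variable, and $y_1,\dots,y_M$, where $M\ge1$ is chosen below. Add the following edges.

- Join $o$ to all of these vertices except $z_0$, and join $z_0$ to $a$ and $b$.
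- Join each variable to $b$ and $t$.
- Add the path $b\,y_1\cdots y_M\,t$.

Let $\mathcal L$ consist of the sets $T\cup\{t\}$ for each triple $T$, the sets $\{b,x,t\}$ for each variable $x$, and the set $\{b,y_1,\dots,y_M,t\}$. Each of these sets induces a tree and contains no neighbor of $a$. For each $L\in\mathcal L$, add a vertex $z_L$ joined to $L\cup\{a\}$. Let $f$ number the vertices in the order in which they were introduced.

Suppose that $S$ contains $o,a,b,z_0$. We compute the diagrams of $G[S]$. These four vertices form an induced 4-cycle, which creates a loop at $f(z_0)$. The vertex $t$, the variables and the $y_i$ are dominated by $o$ when they enter, so they change nothing.

When a vertex $z_L\in S$ enters, it cones off the disjoint union of the point $a$ and the forest $G[L\cap S]$. The complex built so far is connected. So this creates one loop for each component of $G[L\cap S]$ and makes no other change in homology. Thus $PD_0=\{(f(o),\infty)\}$, all loops persist forever, and the higher diagrams are empty.

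Now let $G[S]$ be any induced 1-reduction. It must have a loop at time $f(z_0)$, so $S$ contains $o,a,b,z_0$. By the computation above, $S$ also contains every $z_L$, and every $G[L\cap S]$ is nonempty and connected. Conversely, these conditions make $G[S]$ a full reduction.

If $t\in S$, then connectivity between $b$ and $t$ forces every variable and every $y_i$ into $S$, so $S=V$. If $t\notin S$, then $S$ meets each triple exactly once, because the variables are pairwise nonadjacent. Hence an unsatisfiable instance has no proper induced 1-reduction.

If the instance is satisfiable, let $S$ consist of a solution, the vertices $o,a,b,z_0$, and all $z_L$. This gives a proper full reduction. Its size is at most $n-M$, a number that does not depend on $M$. Choosing $M=(n-M)^{\lceil1/\varepsilon\rceil}$ makes this size at most $n^\varepsilon$, and the construction takes polynomial time.

For $k>1$, add $k-1$ pairs of new vertices with the smallest values of $f$, before choosing $M$. Join each new vertex to every vertex except its partner. At time $f(z_0)$, the complex is the boundary of a $(k+1)$-dimensional cross-polytope. No proper subcomplex of this $k$-sphere has $k$-dimensional homology. So every $k$-reduction contains the new vertices as well as $o,a,b,z_0$.

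For sets $S$ containing these vertices, the filtration before $f(o)$ does not depend on $S$, and the complex at $f(o)$ is a cone. From then on, the filtration is the $(k-1)$-fold suspension of the one analyzed above. Suspension shifts reduced homology by one dimension and commutes with inclusions, so the same argument applies in dimension $k$. The proof follows. $\square$
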